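# Consensus Can Stall Collaborative Bayesian Optimization: The Price of Averaging Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative Bayesian optimization via consensus, each client proposes a design and then experiments at a weighted average of all proposals. The existing regret guarantee assumes that the proposals approach one another. We determine what happens without this assumption, for the uniform transitional consensus matrix, the squared exponential kernel and the upper confidence bound utility. First, the regret over $T$ rounds can be linear, even when the objective is common and concave and all clients but one always propose its exact maximizer. Second, if clients update their proposals only rarely, the worst-case regret on concave objectives becomes
$$T\exp\Big(-(1+o(1))\sqrt{\tfrac12\log T\,\log\log T}\Big).$$
The upper bound holds in every dimension, and a matching lower bound holds on an interval for three or more clients. A client working alone has regret $\sqrt T$ up to logarithms. That rate is restored by drawing a permutation from the Birkhoff–von Neumann decomposition of the consensus matrix instead of averaging.

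## 1 Introduction

Experiments are expensive, so laboratories working on the same design problem have reason to coordinate. Yue et al. (2023) proposed a way to do so without disclosing responses. In their Collaborative Bayesian Optimization via Consensus (CBOC), each client maximizes its own utility function and shares the maximizer. It then experiments at a weighted average of the shared designs. The weights start out equal and move linearly toward independence as the budget is spent.

Averaging removes the property on which regret analysis in Bayesian optimization (BO) usually rests. A lone client that is too optimistic about a design tests it and is corrected. Under consensus, the test takes place somewhere else. This leads to our question: **Can a client learn about a design that it keeps proposing but does not get to run?**

Our contributions are as follows.

- **Linear regret of consensus:** A client's updates can cancel the motion of the weights and pin its experiments at one design for a constant fraction of the budget. Every client then has linear regret (Theorem 1).
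- **A guarantee without an agreement assumption:** If each client holds its proposal until its information determinant doubles, the regret is sublinear from any initial data (Theorem 2).
- **The exact rate:** That guarantee is sharp, including the constant in the exponent (Theorem 3). The loss is due to averaging, since the same weights used as probabilities give square-root regret (Proposition 4).

Sec. 2 describes the mechanism and Sec. 3 reviews earlier work. Sec. 4 gives the model and results, and Sec. 5 discusses their scope. Full proofs are in the Appendix.

## 2 Motivation

Suppose a newcomer joins several experienced laboratories. They know the best design and always propose it. The newcomer proposes a design about which it is uncertain. Its experiment lands between the two, so its uncertainty persists, and its proposal keeps pulling everyone away from the optimum.

The changing weights offer a way out. As the newcomer's own weight grows, its experiments slide along a straight line aimed at its proposal. Functions modeled by a squared exponential kernel are entire, so data on a short piece of this line carry information about the rest of it. This suggests the following hypothesis.

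*The drift of the weights lets a client learn about its proposal by extrapolation, provided that the proposal stays still.*

We compute how fast this learning is, and we show that the proviso cannot be dropped.

## 3 Related Work

Regret analysis for Gaussian process (GP) optimization with upper confidence bounds (UCB) goes back to Srinivas et al. (2010). We also draw on three other lines of work. (i) **Rare switching:** the determinant-doubling rule is due to Abbasi-Yadkori et al. (2011), who used it to save computation. (ii) **Analytic approximation:** Demanet and Townsend (2019) and Batenkov et al. (2019) balance truncation against noise in extrapolation, as we do. Driscoll and Fornberg (2002) studied the polynomial limit of flat kernels. Bos and De Marchi (2011) and Yarotsky (2013) applied the Harish-Chandra–Itzykson–Zuber formula to Gaussian interpolation. (iii) **Failures of learning:** greedy rules can settle at an uninformative design (Lai and Robbins, 1982), and Kallus (2018) studies bandits whose executed action differs from the chosen one. Our pinning effect occurs despite a valid exploration bonus, and it resembles a sliding mode in control (Utkin, 1977).

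The closest result is Theorem 1 of Yue et al. (2023), which concerns expected improvement. Its Assumption 3 requires the proposals in round $t$ to lie within $O((\log t)^{-1/2-\epsilon})$ of one another. The bound is summarized there as $\sqrt T$ times logarithms, although its last displayed term sums to order $T/(\log T)^{1/2+\epsilon}$. Al Kontar (2024) lists a theoretical foundation for consensus as open. Wang et al. (2025) extend the method, and Rane et al. (2026) observe empirically that it degrades under heterogeneity. The guarantees of Dai et al. (2020), Zhan et al. (2025), Chang et al. (2026) and Wei et al. (2026) concern mechanisms that do not average designs. We know of no earlier sharp regret rate for design averaging.

## 4 The Consensus Framework

### 4.1 Setting the Stage

There are $K\ge2$ clients and rounds $t=0,\dots,T-1$. The design space $\mathcal X\subset\mathbb R^D$ is compact and convex. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathcal K(x,x')=e^{-|x-x'|^2/2}$ on $\mathbb R^D$, and write $\phi(x)=\mathcal K(\cdot,x)$. The clients share an objective $f\in\mathcal H$ with $\|f\|\le1$ and a maximizer $x^*\in\mathcal X$. Observations have independent $\mathcal N(0,v^2)$ noise, with $v>0$. Each client starts from a deterministic initial design of at most $T$ points.

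A client with data $(z_i,y_i)$ has the GP posterior
$$\Sigma=\Big(I+v^{-2}\sum_i\phi(z_i)\otimes\phi(z_i)\Big)^{-1},\qquad \mu=v^{-2}\,\Sigma\sum_i y_i\phi(z_i),\qquad \sigma^2(x)=\langle\phi(x),\Sigma\phi(x)\rangle .$$
Its utility is $\mu+\beta\sigma$. We fix $p\ge(D+2)/2$ and write
$$\ell=\log T,\qquad \beta=\ell^{\,p},\qquad \Lambda=\sqrt{\tfrac12\,\ell\log\ell}.$$
All asymptotics are as $T\to\infty$ with $\mathcal X,K,v,p$ fixed.

We use two standard facts. First, the maximum $\Gamma$ of $\log\det\Sigma^{-1}$ over designs of at most $2T$ points is $O(\ell^{D+1})$ (Srinivas et al., 2010, Theorem 5). Second, for any adaptive design, with probability at least $1-1/T$ we have $\|\Sigma^{-1/2}(\mu-f)\|\le1+\sqrt{\Gamma+2\ell}$ in all rounds. This follows from Abbasi-Yadkori's self-normalized inequality (see Whitehouse et al., 2023, Theorem 1). Hence, for large $T$, the event
$$\mathcal E=\big\{\|\Sigma^{-1/2}(\mu-f)\|\le\beta\text{ for every client and round}\big\}$$
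has probability at least $1-K/T$. On $\mathcal E$, any utility maximizer $x$ satisfies
$$f(x^*)-f(x)\le2\beta\sigma(x).\tag{1}$$
In particular, a client working alone has regret $O(\beta\sqrt{T\Gamma})$.

### 4.2 Consensus with Fresh and Held Proposals

The uniform transitional matrix of Yue et al. is $W^{(t)}=\frac tT I+(1-\frac tT)\frac1K\mathbf 1\mathbf 1^\top$. Given proposals $x_k^{(t)}$ with mean $\bar x^{(t)}$, client $k$ therefore experiments at
$$z_k^{(t)}=\bar x^{(t)}+\tfrac tT\big(x_k^{(t)}-\bar x^{(t)}\big).\tag{2}$$
Its cumulative regret is $R_{k,T}=\sum_t\big(f(x^*)-f(z_k^{(t)})\big)$. We compare two proposal rules.

- **CBOC:** In every round, each client proposes a maximizer of its current utility.
- **Held CBOC:** Each client does so in round $0$, and again whenever its $\det\Sigma^{-1}$ has at least doubled since it last did so. In other rounds it repeats its previous proposal.

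Both rules share only designs.

### 4.3 Theoretical Analysis

Our first result shows that agreement can fail on a concave problem in one dimension.

**Theorem 1 (Pinning).** *Let $D=1$ and $K\ge2$. There are an interval $\mathcal X$, a concave $f$ with a unique maximizer, and $c>0$ with the following property. For all large $T$, there are initial designs of size $O(\beta^5)$ for which CBOC satisfies, with probability at least $0.9$,*
$$R_{k,T}\ge cT\quad\text{for every }k.$$
*On the same event, clients $2,\dots,K$ propose $x^*$ in every round, while $|x_1^{(t)}-x^*|\ge c$ for $t<cT$ and*
$$\min_z\sum_{t<cT}\big(z_1^{(t)}-z\big)^2\le1.$$

If the proposal stood still, the last sum would be of order $T$. Updating less often removes the problem.

**Theorem 2 (Held Proposals).** *For any $D$, $K$ and initial designs, held CBOC satisfies on $\mathcal E$*
$$\sum_t\big(f(x^*)-f(x_k^{(t)})\big)\le Te^{-(1-o(1))\Lambda}\quad\text{for every }k,\tag{3}$$
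*where the $o(1)$ is uniform in $f$ and the initial designs. Consequently:*

1. *If $f$ is quasi-concave on $\mathcal X$, then $R_{k,T}\le Te^{-(1-o(1))\Lambda}$.*
2. *If $f$ is fixed and has a unique maximizer, then $R_{k,T}=o(T)$.*

The proof of (3) does not use homogeneity, so (3) also holds when each client has its own objective. The rate cannot be improved.

**Theorem 3 (Matching Lower Bound).** *Let $D=1$ and $K\ge3$. There is an interval $\mathcal X$ such that, for all large $T$, some concave $f$ and some initial designs of size $T^{o(1)}$ give, with probability $1-o(1)$,*
$$R_{k,T}\ge Te^{-(1+o(1))\Lambda}\quad\text{for every }k.$$
*This holds for both CBOC and held CBOC.*

Yue et al. interpret $W^{(t)}$ as an average of permutations that allocate proposals to clients. One can instead draw such a permutation, much as Dai et al. (2020) randomize between own and borrowed information.

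**Proposition 4 (Drawn Allocations).** *Suppose the clients propose as in CBOC. In round $t$, let $\pi_t$ be the identity with probability $t/T$ and a uniformly random cyclic shift otherwise. If client $k$ experiments at $x^{(t)}_{\pi_t(k)}$, then $\mathbb E R_{k,T}=O(\beta\sqrt{T\Gamma})$ for every $f$ and all initial designs.*

**Proof Sketch.** The theorems rest on two mechanisms.

- For Theorem 1, let $\delta_t$ be the offset of the newcomer's experiment from the center of its cluster of past experiments. The weights increase $\delta_t$ by order $1/T$ per round. The experiment supplies slope information of order $\delta_t^2$, and we arrange for this information to pull the proposal back. The effects balance when $\delta_t^2$ is of order $1/T$. To control noise, we identify a covariance derivative that cannot change sign.
- For Theorems 2 and 3, a proposal held for $Te^{-s}$ rounds produces a sweep of relative length $e^{-s}$. This resolves about $n=\ell/(2s)$ Taylor coefficients and leaves uncertainty about $(n!)^{-1/2}$ at the proposal. The resulting regret is about $T\exp(-s-\Lambda^2/(4s))$, which is largest at $s=\Lambda/2$.

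## 5 Discussion and Conclusion

With the same consensus weights, worst-case regret on concave objectives is linear when fresh proposals are averaged. It is $Te^{-(1+o(1))\Lambda}$ when held proposals are averaged, and at most $\sqrt T$ up to logarithms when proposals are allocated at random.

These are asymptotic worst-case statements about cumulative regret under UCB, and the constant in Theorem 1 is very small. They do not contradict the gains in best observed response that Yue et al. report at small budgets. We have not settled (i) the corresponding rates for expected improvement, (ii) whether pinning occurs from random initial designs of equal size, or (iii) whether Theorem 3 extends to held CBOC with $K=2$.

# Appendix

## A Technical Results

Throughout, $T$ is large, $a=1/(K-1)$, and $c,C$ are positive constants that may change from line to line. The supporting lemmas are in Sec. B.

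For a unit vector $e$ we have $\|\partial_e^n\phi\|^2=(2n-1)!!$, so
$$|\partial_e^ng|\le\sqrt{2^nn!}\,\|g\|\qquad(g\in\mathcal H).\tag{4}$$
In particular, $\phi$ and $f$ are $1$-Lipschitz. Both lower bounds use $f_0=\phi(-1/2)$. It has norm $1$, and on $[-1/4,1/4]$ it is concave with $f_0'\le-1/5$.

### A.1 Proof of Theorem 1

**The instance.** Take $\mathcal B,\hat x,b,J,\Sigma_*,\psi$ from Lemma 2. Put $\rho=\ell^{-1.4}$ and $m=\lceil\beta^4\rceil$, and note that $1/\beta=o(\rho)$. Let
$$\mathcal X=[-a\hat x+\rho,\ b+\rho],\qquad f(x)=f_0(x-\rho),\qquad x^*=-a\hat x+\rho .$$
The kernel is stationary, so translating everything by $-\rho$ makes $\mathcal X$ and $f$ independent of $T$.

Clients $2,\dots,K$ receive the design of Lemma 1, so on $\mathcal E$ they always propose $x^*$. Client 1 receives $\mathcal B$ and $m$ replicates at $0$. We drop its index and write the round as a subscript. With $\lambda_t=\frac tT+\frac1K(1-\frac tT)$,
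$$z_t=\lambda_tx_t+(1-\lambda_t)x^*=\lambda_t(x_t-\hat x)+\tfrac tT\hat x+(1-\lambda_t)\rho.\tag{5}$$

The *cluster* at time $t$ consists of the $m$ replicates and $z_0,\dots,z_{t-1}$. It has $n=m+t$ points. Let $\bar z_t$ be their mean and $S_t$ their sum of squared deviations from it. With $\delta_t=z_t-\bar z_t$,
$$S_0=0,\qquad S_{t+1}=S_t+\tfrac n{n+1}\delta_t^2.\tag{6}$$
Define
$$g_t=-\Sigma_t\phi(z_t),\qquad u_t=g_t'(x_t),\qquad q_t=v^2+\sigma_t^2(z_t),\qquad \nu_t=y_t-\mu_t(z_t).$$
The GP update reads
$$\sigma_{t+1}^2=\sigma_t^2-g_t^2/q_t,\qquad \mu_{t+1}=\mu_t-g_t\nu_t/q_t.\tag{7}$$

Fix a small constant $\eta>0$. The constants below do not depend on $\eta$, and $T$ is large in terms of $\eta$. Set $\eta_t=\ell^{-1.2}$ for $t\le\sqrt T$ and $\eta_t=\eta$ otherwise. We work on the intersection of $\mathcal E$ and the event of Lemma 3, which has probability at least $0.9$. We prove by induction that
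$$S_t\le\eta_t\quad\text{and}\quad u_t\ge0\qquad\text{for all }t\le\eta^2T.\tag{8}$$

**Consequences of $S_t\le\eta_t$.** By Lemma 3, $\|\Sigma_t-\Sigma_*\|\le C\eta$, $\|\mu_t\|=o(\beta)$ and $|\nu_t|=o(\beta)$. For $t\le\sqrt T$ we also have $\|\mu_t-\mu_*\|=o(1)$. Thus
$$\omega_t:=\rho+t/T+\|\mu_t\|/\beta$$
is at most $2\rho$ for $t\le\sqrt T$, and at most $2\eta^2$ for $t\le\eta^2T$.

The scaled utility $A_t=\sigma_t+\mu_t/\beta$ is close to $\sigma_*$ uniformly on $J$, and in $C^2$ near $\hat x$. By Lemma 2(i), its maximizer $x_t$ is unique and lies in a fixed interior neighborhood of $\hat x$ on which $-C\le A_t''\le-c$ and $\sigma_t\ge c$. Therefore
$$|x_t-\hat x|\le C|A_t'(\hat x)|\le C\Big(S_t+\frac{1+\|\mu_t\|}\beta\Big),\qquad |z_t|+|\delta_t|\le C(S_t+\omega_t)\le C\eta.\tag{9}$$
Expanding $\phi(z_t)$ around $\bar z_t$ and using Lemma 3 gives, in the norm of $\mathcal H$,
$$g_t=\delta_t\big(\psi+O(\eta)\big)+O(1/n).\tag{10}$$
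Since $\psi(\hat x)$ and $\psi'(\hat x)$ are positive, it follows that, for some $c_t\in[c,C]$,
$$u_t=c_t\delta_t+O(1/n),\qquad |g_t(x_t)|\le C(|u_t|+1/n)\le C\eta,\qquad g_t(\hat x)g_t'(\hat x)\ge c\delta_t^2-C/n^2.\tag{11}$$

**Base case.** We have $S_0=0$. By (5) and (9), $\delta_0\ge\rho/2-C/\beta$. Hence $u_0>0$ by (11).

**Bounding $S_{t+1}$.** Assume (8) up to time $t$. Differentiate the variance update in (7) at $\hat x$ and sum over the earlier rounds. Using $(\sigma_0^2)'(\hat x)=O(1/\beta)$ with (6) and (11), we obtain $(\sigma_t^2)'(\hat x)\le-cS_t+C/\beta$. Hence
$$A_t'(\hat x)\le-cS_t+C\omega_t.$$
On the other hand, $u_t\ge0$ gives $\delta_t\ge-C/n$, so $z_t\ge-C/\beta$. By (5), $x_t-\hat x\ge-C\omega_t$. Since $A_t'(x_t)=0$ and $-C\le A_t''<0$, this yields
$$A_t'(\hat x)\ge-C\omega_t.$$
Thus $S_t\le C\omega_t$. By (6) and (9), $S_{t+1}\le C\omega_t\le\eta_t\le\eta_{t+1}$. The consequences above therefore hold at time $t+1$ too.

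**Keeping $u_{t+1}$ non-negative.** Write $\sigma=\sigma_t(x_t)$ and $\sigma^+=\sigma_{t+1}(x_t)$. From (7) and $A_t'(x_t)=0$ we get the identity
$$A_{t+1}'(x_t)=-u_t\Big(\frac{g_t(x_t)}{q_t\sigma^+}+\frac{\nu_t}{q_t\beta}\Big)-\frac{\mu_t'(x_t)}{\beta}\Big(\frac{\sigma}{\sigma^+}-1\Big).\tag{12}$$
The first term is at least $-C\eta u_t$. For the second, note that $0\le\sigma/\sigma^+-1\le Cg_t(x_t)^2$, and consider two cases.

- If $t\le\sqrt T$, then $\mu_t'(x_t)=\mu_*'(\hat x)+o(1)<0$, so its contribution is non-negative.
- If $t>\sqrt T$, then $n^{-2}\le1/T$, so by (11) its contribution is at least $-o(1)(u_t+1/T)$.

By the mean value theorem, $x_{t+1}-x_t$ equals $A_{t+1}'(x_t)$ times a factor in $[c,C]$. Hence
$$x_{t+1}-x_t\ge-C\eta u_t-o(1/T).\tag{13}$$

Now let $H(x,z)=-\langle\phi'(x),\Sigma_{t+1}\phi(z)\rangle$, so that $u_{t+1}=H(x_{t+1},z_{t+1})$. The rank-one update of $\Sigma_t$ gives $H(x_t,z_t)=u_tv^2/q_t$. On the segment between these two arguments, $\partial_zH=\psi'(\hat x)+O(\eta)$. Also $\partial_xH=O(\eta)$ there, because $\Sigma_*\phi(0)=0$. By (5),
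$$z_{t+1}-z_t=\lambda_t(x_{t+1}-x_t)+(1-\tfrac1K)(x_{t+1}-x^*)/T.$$
So there are $\kappa_1,\kappa_2\in[c,C]$ such that
$$u_{t+1}=\frac{v^2}{q_t}u_t+\kappa_1(x_{t+1}-x_t)+\frac{\kappa_2}T\ \ge\ (c-C\eta)u_t+\frac{c-o(1)}T\ \ge\ 0,$$
by (13) and the smallness of $\eta$. This proves (8).

**Conclusion.** For $t\le\eta^2T$, (9) gives $x_t=\hat x+O(\eta)$. By (2), every client then experiments within $O(\eta)$ of $0$. Since $x^*=-a\hat x+\rho$ and $f'\le-1/5$, each such round costs every client at least $a\hat x/10$. The last claim of the theorem follows from $S_t\le\eta$. ∎

### A.2 Proof of Theorem 2

Start a new *epoch* whenever some client re-optimizes. There are at most $1+K\Gamma/\log2$ epochs. Fix an epoch of length $N$ and a client. Its proposal $x$ and the mean proposal $\bar x$ are constant during the epoch. Let $\Sigma,\sigma$ denote its posterior at the time it chose $x$.

At the start of the epoch's last round, the client's determinant has not doubled. Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, its first $N-1$ experiments in the epoch satisfy $\sum\sigma^2(z^{(t)})\le v^2$.

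Put $g=\Sigma\phi(x)/\sigma(x)$. Then $\|g\|\le1$ and $g(x)=\sigma(x)$, and Cauchy–Schwarz gives $|g|\le\sigma$ everywhere. By (2), Lemma 4 applies to $G(\alpha)=g(\bar x+\alpha(x-\bar x))$ and yields
$$N\sigma(x)\le Te^{-(1-o(1))\Lambda}.$$
Apply (1) and sum over epochs. Since $\beta\Gamma=e^{o(\Lambda)}$, this proves (3).

If $f$ is quasi-concave, then $f(z_k^{(t)})\ge\min_jf(x_j^{(t)})$. Summing (3) over clients gives claim 1.

For claim 2, fix $\epsilon>0$. By (3) and compactness, in all but $o(T)$ rounds every proposal is within $\epsilon$ of $x^*$. The same then holds for every experiment, so $R_{k,T}\le\epsilon T+o(T)$. ∎

### A.3 Proof of Theorem 3

**The instance.** Let $r=1/4$, $\mathcal X=[-ar,r]$, $\alpha=e^{-\Lambda/2}$ and $n_0=\lceil\ell/\Lambda\rceil$. The function $g(x)=e^{-x^2/2}x^{n_0}/\sqrt{n_0!}$ has norm $1$. Put
$$\theta=\frac{g(r)}{\sqrt{1+v^{-2}}}=e^{-(1/2+o(1))\Lambda},\qquad f=\theta f_0,$$
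where the estimate of $\theta$ follows from Stirling's formula.

Clients $2,\dots,K$ receive the design of Lemma 1, of size $O((\beta/\theta)^5)=T^{o(1)}$. On $\mathcal E$ they always propose $x^*=-ar$. Client 1 starts with a single observation at $0$.

As long as client 1 proposes $r$, the mean proposal is $0$ and client 1 experiments at $rt/T$. Let $\Sigma_t,\mu_t,\sigma_t$ be the posterior computed from this deterministic sequence of designs, using client 1's noise variables. We show that, with probability $1-o(1)$, the only maximizer of $\mu_t+\beta\sigma_t$ is $r$ for all $t\le\alpha T$. By induction, the actual run then follows this sequence under either proposal rule.

**The variance.** All design points lie in $[0,\alpha r]$, so
$$\|\Sigma_t^{-1/2}g\|^2\le1+v^{-2}T\alpha^{2n_0}\le1+v^{-2}.$$
By Cauchy–Schwarz, $\sigma_t(r)\ge\theta$. By Lemma 5,
$$\sigma_t(r)-\sigma_t(x)\ge c(r-x)\sigma_t(r)\qquad(x\in\mathcal X).\tag{14}$$

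**The mean.** For fixed $x$, the variable $\mu_t(x)$ is Gaussian with variance at most $\sigma_t^2(x)\le\sigma_t^2(r)$. Its mean is $((I-\Sigma_t)f)(x)$, of absolute value at most $\theta$. The confidence bound of Sec. 4.1 gives $\|\mu_t\|\le1+\beta$ for all $t$ with probability $1-o(1)$. A union bound over the rounds and a grid of spacing $1/T$ therefore gives, with probability $1-o(1)$,
$$\sup_{\mathcal X}|\mu_t|\le C\sqrt\ell\,\sigma_t(r)\qquad\text{for all }t\le\alpha T.$$

Let $P$ be the Taylor polynomial of $\mu_t$ at $0$ of degree $n_1=\lceil10\Lambda/\log\ell\rceil$. By (4), both $|\mu_t-P|$ and $|\mu_t'-P'|$ are bounded on $\mathcal X$ by
$$(1+\beta)C^{n_1}/\sqrt{n_1!}=e^{-(5/2+o(1))\Lambda}\le\theta.$$
Markov's polynomial inequality gives $\sup|P'|\le Cn_1^2\sup|P|$ on $\mathcal X$. Since $n_1^2=O(\ell/\log\ell)$,
$$\sup_{\mathcal X}|\mu_t'|\le\frac{C\ell^{3/2}}{\log\ell}\,\sigma_t(r)=o\big(\beta\sigma_t(r)\big).$$
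With (14), this shows that $r$ is the only maximizer.

**The regret.** For $t\le\alpha T$, every client experiments at distance at least $(1-\alpha)ar$ from $x^*$. Hence $R_{k,T}\ge c\alpha\theta T=Te^{-(1+o(1))\Lambda}$. ∎

### A.4 Proof of Proposition 4

Client $j$ runs its own proposal with conditional probability at least $1/K$. Writing $\sigma_{j,t}$ for its posterior standard deviation in round $t$,
$$\mathbb E\sum_t\sigma_{j,t}^2(x_j^{(t)})\le K\,\mathbb E\sum_t\sigma_{j,t}^2(z_j^{(t)})\le\frac{K\Gamma}{\log(1+v^{-2})}.$$
The last step uses $\sigma_{j,t}\le1$ and $\sum_t\log\big(1+v^{-2}\sigma_{j,t}^2(z_j^{(t)})\big)\le\Gamma$.

Every experiment is some client's proposal. So on $\mathcal E$, (1) gives $R_{k,T}\le2\beta\sum_{j,t}\sigma_{j,t}(x_j^{(t)})$. Apply Cauchy–Schwarz, and note that the complement of $\mathcal E$ contributes at most $2K$ to the expectation. ∎

## B Supporting Lemmas

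**Lemma 1.** *Let $\mathcal X$ be an interval on which $f'\le-\theta$, where $0<\theta\le1$. There is an initial design of size $O((\beta/\theta)^5)$ such that, on $\mathcal E$, the client's utility is strictly decreasing in every round.*

*Proof.* Take an equispaced grid of spacing $d$ that includes the endpoints, with $\lceil d^{-4}\rceil$ replicates per point. If $\|\Sigma^{-1/2}g\|\le1$, then $\|g\|\le1$ and $|g|\le vd^2$ on the grid. Since $|g''|\le\sqrt3$, we get $|g'|\le(2v+\sqrt3)d$ on $\mathcal X$. Choose $d\asymp\theta/\beta$ so that $2\beta|g'|<\theta$.

The utility is the pointwise maximum of the functions $\mu+\beta\tilde g$ with $\|\Sigma^{-1/2}\tilde g\|\le1$, and this maximum is attained. On $\mathcal E$, each of these functions has the form $f+2\beta g$ with $g$ as above. Each is therefore strictly decreasing, and so is their maximum. ∎

**Lemma 2.** *There are numbers $0<\hat x<b$, a finite design $\mathcal B$ in $(-a\hat x,b]$, and a compact interval $J\subset(-\frac18,\frac18)$ containing $[-a\hat x,b]$ in its interior, with the following properties. Let $\Sigma_*,\sigma_*$ be the posterior given noisy observations on $\mathcal B$ and an exact observation at $0$, and let $\psi=-\Sigma_*\phi'(0)$. Then:*

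*(i) $\hat x$ is the only maximizer of $\sigma_*$ on $J$, and $\sigma_*''(\hat x)<0$;*

*(ii) $\psi(\hat x)>0$ and $\psi'(\hat x)>0$;*

*(iii) $\langle\phi'(\hat x),\Sigma_*\phi'(\hat x)\rangle\le40^{-2}$.*

*Proof.* We first check a polynomial covariance and then obtain it as a limit. Let
$$q(\xi)=(\xi+a)(\xi+\tfrac95a),\qquad \pi(\xi)=q(\xi)\,\xi\,(\xi-b_0),$$
where $b_0$ is determined by $\pi'(2)/\pi(2)=-11/12$. For $0<a\le1$ this gives $b_0\in(2.4,2.5)$. Define
$$k_0(\xi,\xi')=\pi(\xi)\pi(\xi')\big(\tfrac1{11}+(\xi-1)(\xi'-1)\big),\qquad V(\xi)=k_0(\xi,\xi).$$
Then $V'(2)=0$ and $V(2)>\frac{12}{11}(0.8\,q(2))^2>64a^2$, because $q(2)\ge9.6a$. On $[0,2]$ we have $q(\xi)/q(2)\le(\xi+1)(\xi+2)/12$ and $\xi(b_0-\xi)\le25/16$. Consider four ranges.

- On $[-2a,0]$, $|\xi q(\xi)|\le a^3/2$, so $V\le47a^2<V(2)$.
- On $[0,1]$, $V\le\frac{12}{11}(0.79\,q(2))^2<V(2)$.
- On $[1,\frac32]$, $V\le0.45\,q(2)^2<V(2)$.
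- On $[\frac32,b_0)$, $(\log V)''<0$, since $\pi$ has only real roots and $(\xi-1)^2>\frac1{11}$.

So $2$ is the unique maximizer of $V$ on a neighborhood of $[-2a,b_0]$, and it is nondegenerate. Moreover, the function $\psi_0(\xi)=-\partial_{\xi'}k_0(\xi,0)=\pi'(0)\pi(\xi)(\xi-\frac{12}{11})$ satisfies
$$\psi_0(2)>0,\qquad \psi_0'(2)/\psi_0(2)=-\tfrac{11}{12}+\tfrac{11}{10}>0.$$

Now let $F$ be the prior GP and $G(\xi)=F(h\xi)$. Let $\xi_0,\dots,\xi_3$ be the roots of $\pi$, and let $\xi_4=1$. Define the scaled divided differences $d_j=h^{-j}G[\xi_0,\dots,\xi_j]$ for $j\le4$, and $d_5(\xi)=h^{-5}G[\xi_0,\dots,\xi_4,\xi]$. As $h\to0$, the Hermite–Genocchi formula gives $d_j\to F^{(j)}(0)/j!$ in $L^2$. For $d_5$, the convergence is locally uniform in $\xi$, together with all derivatives. The six limits form a nondegenerate Gaussian vector. Let $\varsigma^2>0$ be the conditional variance of the last given the others.

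Observe $G$ exactly at the roots of $\pi$, and observe $G(1)$ with noise $\tau h^5\pi(1)Z$, where $Z$ is standard normal. This is equivalent to observing $d_0,\dots,d_3$ and $d_4+h\tau Z$. By Newton's interpolation formula, $G(\xi)$ equals a linear function of these observations plus
$$h^5\pi(\xi)\big(-\tau Z+(\xi-1)d_5(\xi)\big).$$
Choose $\tau=\tau_h$ so that $\tau^2\to\varsigma^2/11$ and the noise corresponds to an integer number of replicates. The posterior covariance of $G$, divided by $\varsigma^2h^{10}$, then converges to $k_0$ locally uniformly with all derivatives.

Properties (i) and (ii) are stable under this convergence, with $\hat x/h\to2$ and $b=hb_0$. The quantity in (iii) is $O(h^8)$. All design points lie in $(-a\hat x,b]$ for small $h$, since $\frac95<2$. Fix such an $h$. Finally, replace the three exact observations away from $0$ by sufficiently many replicates, which preserves all these properties. ∎

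**Lemma 3.** *In the setting of Sec. A.1, let $\epsilon_t$ be client 1's noise in round $t$. With probability at least $0.95$, we have $\max_t|\epsilon_t|\le2v\sqrt\ell$, and there is $\mu_*\in\mathcal H$ with $\|\mu_*\|\le C$ and $\mu_*'(\hat x)\le-1/10$ such that, whenever $S_t\le\eta_t$,*
$$|\bar z_t|\le1/\beta,\qquad \|\Sigma_t-\Sigma_*\|\le C(S_t+1/\beta),\qquad \|\Sigma_t\phi(\bar z_t)\|\le C/n,$$
$$\|\mu_t-\mu_*\|\le C\big(S_t+1/\beta+\sqrt{\eta_t}\,\ell^{0.55}\big).$$

*Proof.* **The covariance.** Let $\bar\phi_t$ and $\bar\epsilon_t$ be the means of the features $\phi_i$ and the noises over the cluster. Summing over the cluster, put
$$Q_t=\sum_i(\phi_i-\bar\phi_t)^{\otimes2},\qquad E_t=\sum_i(\phi_i-\bar\phi_t)\epsilon_i.$$
Then $\operatorname{tr}Q_t\le S_t$, $\|\bar\phi_t-\phi(\bar z_t)\|\le S_t/n$ and $m\bar z_t^2\le S_t$. Let $P=I+v^{-2}\sum_{x\in\mathcal B}\phi(x)^{\otimes2}$ and $M=(P+v^{-2}Q_t)^{-1}$. The Sherman–Morrison formula gives
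$$\Sigma_t=M-\frac{(M\bar\phi_t)^{\otimes2}}{v^2/n+\langle\bar\phi_t,M\bar\phi_t\rangle},\qquad \frac n{v^2}\Sigma_t\bar\phi_t=\frac{M\bar\phi_t}{v^2/n+\langle\bar\phi_t,M\bar\phi_t\rangle}.$$
The operator $\Sigma_*$ is given by the first formula with $(M,\bar\phi_t,v^2/n)$ replaced by $(P^{-1},\phi(0),0)$. The denominators are bounded below when $S_t\le1$, so the first three estimates follow.

**The mean.** Let $\zeta=v^{-2}\sum_{x\in\mathcal B}\phi(x)\epsilon_x$ and $\mu_*=f-\Sigma_*f+\Sigma_*\zeta$. Then
$$\mu_t=f-\Sigma_tf+\Sigma_t\zeta+v^{-2}\Sigma_t\big(n\bar\phi_t\bar\epsilon_t+E_t\big).\tag{15}$$
The covariance of $\Sigma_*\zeta$ is at most $\Sigma_*P\Sigma_*=\Sigma_*$. By Lemma 2(iii), $\mu_*'(\hat x)-f'(\hat x)$ is Gaussian with mean and standard deviation at most $1/40$ in absolute value. So $\mu_*'(\hat x)\le-1/10$ and $\|\zeta\|\le C$ hold with probability at least $0.98$.

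By union bounds and Markov's inequality, with probability $1-o(1)$,
$$\max_t|\epsilon_t|\le2v\sqrt\ell,\qquad \max_t|\bar\epsilon_t|\le1/\beta,\qquad \sum_t\bar\epsilon_t^2\le\ell^{1.1}.$$

It remains to bound $E_t$. We have $E_0=0$ and $E_{t+1}=E_t+\chi_t(\epsilon_t-\bar\epsilon_t)$, where $\chi_t=\frac n{n+1}(\phi(z_t)-\bar\phi_t)$. Also $\sum_{s<t}\|\chi_s\|^2\le\operatorname{tr}Q_t\le S_t$. Fix $\eta'\in\{\ell^{-1.2},\eta\}$. Since $S_{s+1}$ is known before $\epsilon_s$ is drawn,
$$\sum_{s<t}\chi_s\epsilon_s\mathbf 1\{S_{s+1}\le\eta'\}$$
is a martingale with second moment at most $v^2\eta'$. By Doob's inequality, its norm stays below $\sqrt{\eta'}\,\ell^{0.55}$ with probability $1-o(1)$. When $S_t\le\eta'$, Cauchy–Schwarz gives the same bound for $\sum_{s<t}\chi_s\bar\epsilon_s$. Hence $S_t\le\eta_t$ implies $\|E_t\|\le2\sqrt{\eta_t}\,\ell^{0.55}$, and (15) gives the last estimate. ∎

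**Lemma 4.** *Let $\|g\|\le1$, $x,y\in\mathcal X$ and $G(\alpha)=g(y+\alpha(x-y))$. Let $1\le N\le T$, and suppose that $\sum G(t/T)^2\le v^2$ over $N-1$ consecutive integers $t\in[0,T]$. Then $N|G(1)|\le Te^{-(1-o(1))\Lambda}$, uniformly in these choices.*

*Proof.* Write $N=Te^{-s}$. If $s\ge\Lambda$, use $|G|\le1$. Otherwise, put
$$s'=\max(s,\sqrt\ell),\qquad n=\Big\lfloor\frac{\ell/2-\Lambda}{s'}\Big\rfloor,\qquad L=\Big\lfloor\frac{N-1}{2n}\Big\rfloor\ge\frac N{4n}.$$
Form $2n$ consecutive blocks of $L$ integers. In every second block, choose a node $\alpha_i=t_i/T$ with $|G(\alpha_i)|\le v/\sqrt L$. Then $|\alpha_i-\alpha_j|\ge|i-j|L/T$. So the absolute values of the Lagrange basis polynomials at $1$ sum to at most
$$\sum_{i=1}^n\frac{(T/L)^{n-1}}{(i-1)!\,(n-i)!}=\frac{(2T/L)^{n-1}}{(n-1)!}\le C^ne^{(n-1)s}.$$
By (4), the interpolation remainder at $1$ is at most $C^n/\sqrt{n!}$. Therefore
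$$|G(1)|\le C^n\big(e^{ns}T^{-1/2}+(n!)^{-1/2}\big).$$

Since $n\le\sqrt\ell$, we have $C^n=e^{o(\Lambda)}$. The choice of $n$ gives $e^{ns}T^{-1/2}\le e^{-\Lambda}$. It also gives $n=(1-o(1))\ell/(2s')$ and $\log n=(\frac12-o(1))\log\ell$. Hence
$$s+\tfrac12\log n!\ \ge\ (1-o(1))\Big(s'+\frac{\Lambda^2}{4s'}\Big)-\sqrt\ell\ \ge\ (1-o(1))\Lambda.$$
Multiplying the bound on $|G(1)|$ by $N=Te^{-s}$ completes the proof. ∎

**Lemma 5.** *Let $r=1/4$ and $\alpha\le1/20$. For any finite design in $[0,\alpha r]$ that contains $0$,*
$$\sigma(x)\le\big(1-c(r-x)\big)\sigma(r)\qquad(-r/2\le x\le r),$$
*where $c>0$ depends only on $v$.*

*Proof.* Write $\sigma^2(x)$ as a ratio of determinants by the Schur complement formula, and expand the numerator in principal minors. Up to a factor independent of $x$, this gives
$$\sigma^2(x)\ \propto\ \sum_Bv^{-2|B|}\det\mathcal K_{B\cup\{x\}},\tag{16}$$
where $B$ ranges over subsets of the observations and $\mathcal K_B$ is the Gram matrix.

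For real $x_0,\dots,x_j$, the Harish-Chandra–Itzykson–Zuber formula (see Yarotsky, 2013, eq. (2)) gives
$$\det\big[\mathcal K(x_i,x_l)\big]=\frac{\prod_{i<l}(x_i-x_l)^2}{\prod_{i=1}^ji!}\int\exp\Big(-\frac12\sum_{i,l}|U_{il}|^2(x_i-x_l)^2\Big)dU,$$
where $dU$ is Haar probability measure on the unitary group of order $j+1$. The matrix $(|U_{il}|^2)$ is doubly stochastic, and our points lie in an interval of length $3/8$. So the logarithm of the integral is $\frac34$-Lipschitz in $x_0$.

Every design point $z$ satisfies $|x-z|/(r-z)\le e^{-\frac43(r-x)}$. Indeed, for $x\ge z$ the ratio is at most $1-4(r-x)$, and for $x<z$ it is at most $0.6<e^{-1/2}$. Hence each term of (16) with $B\ne\emptyset$ is at most $e^{-(r-x)}$ times its value at $r$.

The term with $B=\emptyset$ is the constant $1$, and the term with $B=\{0\}$ equals $(1-e^{-r^2})/v^2$ at $r$. The nonempty terms thus carry at least a fixed share of the sum at $r$, which proves the claim. ∎
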